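# On the complexity of Lipschitz stratifications and of subgradient descent on semialgebraic losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence rates of Chzhen and Schechtman for the subgradient method on semialgebraic functions rest on Lipschitz stratifications, and contain constants for which no estimate is available. We ask how large such a stratification has to be. Consider $s$ sets or Lipschitz functions on $\mathbb R^d$, each described by at most $D$ polynomials of degree at most $D$. We construct a common Lipschitz stratification with *i)* at most $(sD)^a$ strata; *ii)* strata of complexity at most $D^a$; and *iii)* constants at most $D^a$, both in Mostowski's conditions and in the global projection formula for Clarke subgradients. The exponent $a$ depends only on the dimension and on the smoothness required of the strata. In particular, the constants depend neither on $s$ nor on the coefficients. The projection formula is obtained with the distance to the frontier of the stratum, as Chzhen and Schechtman conjectured. We deduce a polynomial complexity bound for the constant step size subgradient method, deterministic or stochastic, on the expectation of a semialgebraic loss under an arbitrary distribution. Such an objective need not admit any stratification.

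## 1. Introduction

This work studies the geometric constants behind the convergence rates of the subgradient method. For a locally Lipschitz $f:\mathbb R^d\to\mathbb R$ and a step size $\gamma>0$, the method reads
$$x_{k+1}=x_k-\gamma v_k,\qquad v_k\in\partial f(x_k).$$

For semialgebraic $f$, asymptotic guarantees have been known for some time [10]. A finite-time guarantee was found recently by Chzhen and Schechtman [7], following work of Lai and Song [16] on sequential convergence. They cut the domain into smooth strata on which a *global projection formula* holds. This formula compares the tangential part of a subgradient, taken anywhere, with the Riemannian gradient on a stratum. The resulting rate involves the constant in the formula and the number of strata.

Both quantities come from the existence theorem for Lipschitz stratifications [13, 18–21], whose proofs estimate neither. The rate therefore concerns one function at a time. It does not say what happens when the degree grows, or when $f$ is an empirical risk and the sample grows. For a population risk there may be no stratification at all. This suggests the following question.

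> How many strata, and how large a constant, does the global projection formula require?

In fixed dimension, both turn out to be polynomial, and the constant does not depend on the size of the sample.

- First, semialgebraic sets have Lipschitz stratifications of polynomial size, with a constant that is polynomial in the degree and independent of the number of sets (Theorem 1).
- Second, the same holds for the global projection formula, simultaneously for many functions and without compactness (Theorem 2). This also proves a conjecture of [7].
- Third, these bounds give rates for expectations of semialgebraic losses, uniformly over all distributions (Theorem 3).

The construction uses no preparation theorem and no earlier existence result for Lipschitz stratifications. At each point of a stratum we select a configuration that violates the desired inequality, and we differentiate this selection. The violation forces an algebraic function to grow exponentially, which can happen only on a short interval.

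Section 2 states the results. Theorems 1 and 2 are proved in Section 3 and Theorem 3 in Section 4. Three auxiliary lemmas are proved in Section 5.

### 1.1. Notation

An integer $p\ge2$ is fixed throughout. Norms are Euclidean or operator norms. The frontier of a set is $\partial A=\overline A\setminus A$, and $\operatorname{dist}(x,\emptyset)=\infty$. A set is *compatible* with a family if it is contained in, or disjoint from, each member.

#### 1.1.1. Semialgebraic sets and complexity

Let $D\ge2$. A set has *complexity at most $D$* if it is a Boolean combination of sign conditions on at most $D$ real polynomials of degree at most $D$. The complexity of a map is that of its graph. We use basic dimension theory [11] and the following facts.

- **(F1)** Suppose that a first-order formula has at most $\nu$ free variables and quantifiers, and involves at most $D$ sets of complexity at most $D$. Then it defines a set of complexity at most $D^{a(\nu)}$ [1, Chapters 11 and 14]. This covers closures, tangent spaces, derivatives and loci of $C^p$ points.
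- **(F2)** A subset of $\mathbb R^j\times\mathbb R^k$ of complexity at most $D$ has a section, over its projection to $\mathbb R^j$, of complexity at most $D^{a(j+k)}$. Indeed, the usual choice function [11, Chapter 6] is given by a formula depending only on $j$ and $k$.
- **(F3)** For $s$ subsets of $\mathbb R^d$ of complexity at most $D$, there is a compatible cylindrical decomposition into at most $(sD)^{a(d)}$ cells, each of complexity at most $D^{a(d)}$ [1, Chapters 5 and 11]. The last bound is free of $s$ because a cell is delimited by at most $2d$ root functions. In [3] this property is called sharp cellular decomposition.

From now on, $a$ denotes an exponent that depends only on $d$ and $p$ and may increase from line to line. Constants depending only on $d$ are absorbed into $D^a$. Given $s$ and $D$, a family is *small* if it has at most $(sD)^a$ members, each of complexity at most $D^a$. The operations above will be nested to a depth bounded in terms of $d$ and $p$.

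#### 1.1.2. Stratifications

A *stratification* $\mathbb X$ of a closed set $\mathcal K$ is a finite partition into connected semialgebraic $C^p$ manifolds, such that the frontier of each stratum is a union of strata. The skeleton $\mathsf X_j$ is the union of the strata of dimension at most $j$, and $\mathsf X_{-1}=\emptyset$. We write $\mathcal T_x$ for the tangent space of the stratum through $x$, $P_x$ for the orthogonal projection onto it, and $P_x^\perp=I-P_x$. A set is *$Q$-quasiconvex* if any two of its points $x,y$ are joined inside it by a piecewise $C^1$ path of length at most $Q\|x-y\|$.

Put $\kappa=2\cdot8^d$. A *chain* is a sequence $y_0,\dots,y_m$, $m\geq1$, of points in strata of dimensions $j_0\ge j_1>\dots>j_m\ge1$ such that, with $\rho_\ell=\operatorname{dist}(y_0,\mathsf X_{j_\ell-1})$,
$$\|y_0-y_\ell\|\le\rho_\ell/2\quad(1\le\ell\le m),\qquad\|y_0-y_{\ell+1}\|\le\kappa\rho_\ell\quad(1\le\ell<m).$$

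**Definition 1.1.** A stratification is *Lipschitz with constant $C$* if every chain satisfies
$$\|P_{y_0}^\perp P_{y_1}\cdots P_{y_m}\|\le C\,\|y_0-y_1\|/\rho_m\tag{1}$$
and, when $j_0=j_1$,
$$\|(P_{y_0}-P_{y_1})P_{y_2}\cdots P_{y_m}\|\le C\,\|y_0-y_1\|/\rho_m.\tag{2}$$

These are Mostowski's conditions. Our chains include the plain and augmented chains of [13, Definitions 1.2.3 and 1.2.4] with $c=2$, except those ending on a zero-dimensional stratum, for which the left-hand sides vanish.

#### 1.1.3. Clarke subgradients

We write $\partial f$ for the Clarke subdifferential and $\nabla_{\mathcal X}f$ for the Riemannian gradient on a manifold $\mathcal X$. If $f$ is locally Lipschitz of complexity at most $D$, then the graph of $\partial f$ has complexity at most $D^a$, by (F1) and Carathéodory's theorem. Moreover, along every $C^1$ curve $c$ and for almost every $t$,
$$(f\circ c)'(t)=\langle v,c'(t)\rangle\quad\text{for all }v\in\partial f(c(t));\tag{3}$$
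see [4] and [10, Theorem 5.8].

## 2. Assumptions and summary of main results

The first assumption describes our functions. The choice $\mathcal K=\mathbb R^d$ is allowed.

**Assumption 1.** The set $\mathcal K\subset\mathbb R^d$ is closed, the function $f:\mathbb R^d\to\mathbb R$ is locally Lipschitz, and both have complexity at most $D$. On $\mathcal K$, the function is $G$-Lipschitz and its subgradients have norm at most $G$.

The second describes the stratifications we look for. It involves a set-valued map $\mathcal V$, which is $\partial f$ unless stated otherwise.

**Assumption 2.** There are $Q,L\ge1$ such that every stratum $\mathcal X$ of the stratification $\mathbb X$ of $\mathcal K$ has the following properties.

(i) The restriction $f_{|\mathcal X}$ is $C^p$.

(ii) The set $\mathcal X$ is $Q$-quasiconvex.

(iii) For $y,y'\in\mathcal X$,
$$\|P_y-P_{y'}\|\le L\,\frac{\|y-y'\|}{\operatorname{dist}(y,\partial\mathcal X)}.$$

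(iv) For $y\in\mathcal X$, $x\in\mathcal K$ and $v\in\mathcal V(x)$,
$$\|P_yv-\nabla_{\mathcal X}f(y)\|\le GL\,\frac{\|x-y\|}{\operatorname{dist}(y,\partial\mathcal X)}.$$

This strengthens [7, Assumption 2], where the denominator is the smaller quantity $\min\{1,\operatorname{dist}(y,\mathsf X_{\dim\mathcal X-1})\}$. The assumption is stable under averaging: if it holds for $f_1,\dots,f_s$ with one stratification, it holds for $\frac1s\sum f_i$ with $\mathcal V=\frac1s\sum\partial f_i$ and the same constants.

### 2.1. Examples

The first two examples show that polynomial growth cannot be avoided.

**Example 2.1 (number of strata).** Take the $s=dn$ functions $z\mapsto|z_l-k|$, with $1\le l\le d$ and $1\le k\le n$. Property (iv) at $x=y$ makes $\mathcal T_y$ orthogonal to all differences of subgradients at $y$. Hence each of the $(s/d)^d$ grid points must be a stratum.

**Example 2.2 (the constant).** Let $d\ge2$, $D\ge2d$, $\mathcal K=[0,\frac12]^{d-1}\times[-1,1]$ and $G=\sqrt2$. Take
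$$f_i(z)=|z_{i+1}-z_i^D|\quad(i\le d-2),\qquad f_{d-1}(z)=\min\{|z_d|,z_{d-1}^D\}.$$
Put $y(t)=(t,t^D,\dots,t^{D^{d-2}},0)$ and $E=D^{d-1}$. As above, (iv) forces $\mathcal T_{y(t)}\subset\mathbb Ry'(t)$. Since $\mathsf X_0$ is finite, for small $t>0$ equality holds and $\operatorname{dist}(y(t),\mathsf X_0)\ge t$. The Riemannian gradient of $f_{d-1}$ vanishes at $y(t)$. At $x=y(t)+2t^Ee_d$ we have $\langle\nabla f_{d-1}(x),y'(t)\rangle=Et^{E-1}$. Letting $t\to0$ in (iv) gives $L\ge D^{d-1}/3$.

**Example 2.3 (risks).** Fix a ReLU architecture with the square or hinge loss. As a function of the weights, the loss on one sample has complexity bounded in terms of the architecture, because the data enter only as coefficients. For bounded data and a ball $\mathcal K$, Assumption 1 holds with the same $D$ and $G$ for every sample. Taking expectations can destroy every stratification: if $\xi\in[0,1]$ charges every rational in $[0,1]$, then $\mathbb E|x-\xi|$ is nondifferentiable on a dense subset of $[0,1]$.

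### 2.2. Main results

**Theorem 1.** *Let $A_1,\dots,A_s\subset\mathbb R^d$ have complexity at most $D$, and let $\mathcal K$ be a closed Boolean combination of them. Then $\mathcal K$ has a Lipschitz stratification with constant $D^a$, compatible with the $A_i$, with at most $(sD)^a$ strata. Each stratum has complexity at most $D^a$ and is $Q$-quasiconvex, where $Q$ depends only on $d$.*

For instance, every hyperplane arrangement has a compatible Lipschitz stratification whose constant depends only on $d$. Also, Lipschitz stratifications are locally bi-Lipschitz trivial along strata [18, 21], so the germs of $\mathcal K$ fall into at most $(sD)^a$ bi-Lipschitz classes.

**Theorem 2.** *Let $f_1,\dots,f_s$ satisfy Assumption 1 with the same $\mathcal K$, $D$ and $G$. There is a Lipschitz stratification of $\mathcal K$, with the bounds of Theorem 1, for which every $f_i$ satisfies Assumption 2 with $L=D^a$ and with $Q$ depending only on $d$.*

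We now turn to expectations. Let $\xi$ have an arbitrary distribution. Suppose that every $f_\xi$ satisfies Assumption 1 with the same $\mathcal K$, $D$ and $G$, and that $f_\xi(x)$ is integrable for each $x\in\mathcal K$. Set
$$F(x)=\mathbb Ef_\xi(x),\qquad\bar\partial F(x)=\{\mathbb E\,w(\xi):\ w\text{ measurable},\ w(\xi)\in\partial f_\xi(x)\}.$$
Consider iterates adapted to a filtration $(\mathcal F_k)$ such that, almost surely,
$$x_{k+1}=x_k-\gamma v_k,\qquad x_k\in\mathcal K,\qquad\|v_k\|\le G,\qquad\bar v_k:=\mathbb E[v_k\mid\mathcal F_k]\in\bar\partial F(x_k).\tag{4}$$
This includes the full-batch, mini-batch and single-sample methods.

**Theorem 3.** *For every $\varepsilon\in(0,1]$ there is an integer $N\le(D/\varepsilon)^a$, depending only on $d$, $D$ and $\varepsilon$, with the following property. For every distribution, every $\gamma>0$ and every $K=BN$ with $B\ge1$ an integer, the block averages $V_b=\frac1N\sum_{k=bN+1}^{(b+1)N}\bar v_k$ satisfy*
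$$\frac1B\sum_{b=0}^{B-1}\mathbb E\|V_b\|^2\le\frac{8\,\mathbb E[F(x_1)-F(x_{K+1})]}{\gamma K}+\varepsilon^2G^2.$$

Write $\bar\partial_\delta F(x)=\operatorname{conv}\bigcup_{\|x'-x\|\le\delta}\bar\partial F(x')$ for the Goldstein enlargement. Taking $B=\lceil8\Delta/(G\delta\varepsilon^2)\rceil$ gives the following.

**Corollary 2.4.** *Let $\delta,\Delta>0$, assume $F(x_1)-\inf_{\mathcal K}F\le\Delta$, and take $\gamma=\delta/(GN)$. After*
$$K\le\Big(1+\frac{\Delta}{G\delta}\Big)\Big(\frac D\varepsilon\Big)^a$$
*iterations, a uniformly chosen block $b$ satisfies $V_b\in\bar\partial_\delta F(x_{bN+1})$ and $\mathbb E\|V_b\|^2\le2\varepsilon^2G^2$.*

### 2.3. Further discussion and related works

**On Lipschitz stratifications.** Existence is due to Mostowski [18] for complex analytic sets, to Parusiński [20, 21] for semianalytic and subanalytic sets, and to Nguyen and Valette [19] for polynomially bounded structures. The closest result to Theorem 1 is that of Halupczok and Yin [13, Theorem 1.3.5], who obtain uniformity in definable families. It implies that some bound in terms of $(d,s,D)$ exists, but gives neither its growth nor the independence of the constant from $s$. Complexity bounds are known for the weaker Whitney conditions [23]. We know of none for Mostowski's.

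**On the method.** Estimates of the form $\|\nabla g\|\le C|g|/\operatorname{dist}(\cdot,Z)$ are central in [13, 19, 21], where they come from preparation theorems. Our substitute combines a Bernstein-type inequality for algebraic functions (compare [24]) with the monotonicity argument of Gromov [12], also used in [15]. Differentiating along a definable selection is the idea of the wing lemma, as in [17]. Lipschitz fields are built from conditions on finitely many points in [27, Lemma 3.19]. The quasiconvex decomposition is Kurdyka's [14]; we repeat its proof to count the pieces.

**On the projection formula.** The pointwise formula goes back to [4]. Lai and Song [16, Proposition 3.2] prove a version with the denominator $\operatorname{dist}(y,\partial\mathcal X)^\eta$, for an unspecified $\eta$. Chzhen and Schechtman obtain the exponent one with the distance to the whole lower skeleton. They conjecture [7, footnote 2] that the frontier of the stratum suffices, and Theorem 2 confirms this.

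**On rates for expectations.** For the unmodified method, rates are known under weak convexity [9], and asymptotic results for more general expectations appear in [2, 5]. Algorithms with additional randomization reach Goldstein stationarity at dimension-free rates [8, 26]. Theorem 3 does not compete with these exponents, nor with that of [7] for one fixed function. Our exponent $a$ comes from nested cylindrical decompositions, and we have not optimized it. What the theorem adds is a single polynomial bound for the plain method, valid for all coefficients, sample sizes and distributions.

## 3. Proof of Theorems 1 and 2

The argument has four steps.

1. If large values of a function $\Lambda$ force large logarithmic derivatives, then $\Lambda$ is bounded by a multiple of the inverse distance to a set of smaller dimension (Section 3.1).
2. This applies to the best constant for transporting a tangent vector to finitely many points, and to the best constant in the projection formula (Section 3.2).
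3. We remove the resulting sets, one dimension at a time (Section 3.3). Each is computed from boundedly many objects, which keeps $s$ out of the constants.
4. Transport to finitely many points implies Mostowski's conditions (Section 3.4).

After dividing the functions by $G$, we assume $G=1$.

### 3.1. Large logarithmic derivatives

The first lemma is proved in Section 5.1.

**Lemma 3.1.** *Let $g$ be a real function on a subset of $\mathbb R$, of complexity at most $D$, and let $\lambda>0$. The set where $g'$ exists and $|g'|>\lambda|g|$ has length at most $D^c/\lambda$, for an absolute constant $c$.*

Call $Z\subset\mathbb R^j$ *thin* if it is nonempty and closed, has dimension less than $j$, and has complexity at most $D^a$.

**Lemma 3.2.** *Let $U\subset\mathbb R^j$ be open, $1\le j\le d$. Let $\Lambda:U\to[0,\infty]$ be such that $\{(z,\lambda)\in U\times\mathbb R:\lambda<\Lambda(z)\}$ has complexity at most $D$. Suppose that, for each $\lambda>0$, there are at most $D$ real functions on $\{\Lambda>\lambda\}$, of complexity at most $D$, such that at almost every point of this set one of them satisfies $\|\nabla g\|>\lambda|g|$. Then there is a thin set $Z\supset\partial U$ such that*
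$$\Lambda(z)<\frac{D^a}{\operatorname{dist}(z,Z)}\qquad\text{for all }z\in U\setminus Z.$$

*Proof.* Suppose that $\Lambda>\lambda$ on a cube of side $r$ parallel to the axes. At almost every point of the cube, $|\partial_lg|>\lambda|g|/\sqrt j$ for one of the functions $g$ and one index $l$. By Lemma 3.1 and Fubini's theorem, each pair $(g,l)$ accounts for volume at most $r^{j-1}\sqrt jD^c/\lambda$. Therefore
$$\lambda r\le j^{3/2}D^{c+1}.\tag{5}$$
In particular, $\{\Lambda=\infty\}$ has empty interior.

Let $W$ be the set of points of $U$ near which $\Lambda$ is finite and $C^1$, and each partial derivative has a constant sign in $\{-,0,+\}$. This set is open and dense in $U$. By (F1), the set $Z=(\overline U\setminus W)\cup\{z_1=0\}$ is thin.

Take $z\in U\setminus Z$ and $0<\rho<\operatorname{dist}(z,Z)$. The closed ball of radius $\rho$ about $z$ misses $\partial W$. It thus lies in $W$, and the signs are constant on it. Move each coordinate in a direction in which $\Lambda$ does not decrease. This produces a cube with vertex $z$ and side $\rho/\sqrt j$ on which $\Lambda\ge\Lambda(z)$. By (5), $\rho\Lambda(z)\le j^2D^{c+1}$. Now let $\rho$ tend to $\operatorname{dist}(z,Z)$. ∎

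### 3.2. Differentiating a violating configuration

A *$j$-chart* is a semialgebraic $C^p$ map $\sigma:U\to\mathbb R^d$, with $U\subset\mathbb R^j$ open and $\|\operatorname{Jac}\sigma\|\le d$, which has the form $z\mapsto(z,\varphi(z))$ after a permutation of coordinates. We use the same word for its image. Note that $\|\operatorname{Jac}\sigma(z)h\|\ge\|h\|$.

**Lemma 3.3 (tangent vectors).** *Let $\sigma:U\to\mathbb R^d$ be a $j$-chart and let $\mathcal S_1,\dots,\mathcal S_d$ be $C^1$ submanifolds, all of complexity at most $D$. There is a thin set $Z$ with the following property. Let $z\in U\setminus Z$, $y_0=\sigma(z)$ and $y_i\in\mathcal S_i$, and let $u_0$ be a unit vector tangent to $\sigma(U)$ at $y_0$. Then there are vectors $u_i$, tangent to $\mathcal S_i$ at $y_i$, such that*
$$\|u_i-u_k\|\le D^a\,\frac{\|y_i-y_k\|}{\operatorname{dist}(z,Z)}\qquad(0\le i,k\le d).$$

*Proof.* Put $J_0=\operatorname{Jac}\sigma(z)$. Say that $(y_1,\dots,y_d)\in\prod\mathcal S_i$ is *$\lambda$-feasible at $z$* if there are linear maps $J_i$, from $\mathbb R^j$ to the tangent space of $\mathcal S_i$ at $y_i$, with
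$$\|J_i-J_k\|\le\lambda\|y_i-y_k\|\qquad(0\le i,k\le d).$$
Let $\Lambda(z)$ be the infimum of the $\lambda>0$ for which every tuple is $\lambda$-feasible at $z$. This is a first-order definition in a bounded number of variables.

Fix $\lambda>0$. By (F2), we can select on $\{\Lambda>\lambda\}$ a tuple $(y_i(z))$ that is not $\lambda$-feasible at $z$. Its complexity is at most $D^a$ whatever $\lambda$ is, since $\lambda$ enters only as a coefficient.

Near almost every $z$ the selection is $C^1$. Since $y_i$ takes values in $\mathcal S_i$, the map $\operatorname{Jac}y_i(z)$ takes values in the corresponding tangent space. Infeasibility then gives $i,k$ such that
$$\|\operatorname{Jac}(y_i-y_k)(z)\|>\lambda\|y_i(z)-y_k(z)\|.$$
The Frobenius norm dominates the operator norm, so some coordinate $g$ of $y_i-y_k$ satisfies $\|\nabla g(z)\|>\lambda|g(z)|$.

Thus Lemma 3.2 applies, with $D^a$ in place of $D$. Off a thin set $Z$, every tuple is $\lambda$-feasible for $\lambda=D^a/\operatorname{dist}(z,Z)$. Write $u_0=J_0h$ with $\|h\|\le1$, and take $u_i=J_ih$. ∎

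**Lemma 3.4 (subgradients).** *Let $f$ satisfy Assumption 1 with $G=1$, and let $\sigma$ be a $j$-chart of complexity at most $D$ with image $\mathcal Y=\sigma(U)\subset\mathcal K$. There is a thin set $Z$ such that $f\circ\sigma$ is $C^p$ on $U\setminus Z$ and*
$$\|P_yv-\nabla_{\mathcal Y}f(y)\|\le D^a\,\frac{\|x-y\|}{\operatorname{dist}(z,Z)}$$
*for all $z\in U\setminus Z$, $y=\sigma(z)$, $x\in\mathcal K$ and $v\in\partial f(x)$. Here $P_y$ projects onto the tangent space of $\mathcal Y$.*

*Proof.* Let $U'$ be the dense open subset of $U$ on which $f\circ\sigma$ is locally $C^p$. For $z\in U'$ put
$$R(z,v)=\operatorname{Jac}\sigma(z)^\top v-\nabla(f\circ\sigma)(z)=\operatorname{Jac}\sigma(z)^\top\big(P_yv-\nabla_{\mathcal Y}f(y)\big).$$
The singular values of $\operatorname{Jac}\sigma$ are at least one, so $\|P_yv-\nabla_{\mathcal Y}f(y)\|\le\|R(z,v)\|$. Let $\Lambda(z)$ be the infimum of the $\lambda>0$ such that
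$$\|R(z,v)\|\le2\lambda\|x-\sigma(z)\|\qquad\text{for all }x\in\mathcal K,\ v\in\partial f(x).\tag{6}$$

On $\{\Lambda>\lambda\}$, select by (F2) a pair $(x(z),v(z))$ violating (6). Define
$$g=(x-\sigma,\ f\circ x-f\circ\sigma),$$
a map with values in $\mathbb R^{d+1}$ that satisfies $\|g\|\le\sqrt2\|x-\sigma\|$. Near almost every point, $x$, $v$ and $f\circ x$ are $C^1$. There, (3) along coordinate lines and continuity give $\nabla(f\circ x)=(\operatorname{Jac}x)^\top v$. Hence
$$R(z,v(z))=\operatorname{Jac}g(z)^\top(-v(z),1).$$
If every coordinate of $g$ satisfied $\|\nabla g_i\|\le\lambda|g_i|$ at $z$, we would get $\|R\|\le\sqrt2\lambda\|g\|\le2\lambda\|x-\sigma\|$. This contradicts the selection.

So Lemma 3.2 applies on $U'$. The set $Z$ it provides contains $\partial U'\supset U\setminus U'$, and the lemma follows. ∎

### 3.3. Construction of the stratification

We need two decomposition lemmas, which are proved in Sections 5.2 and 5.3.

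**Lemma 3.5.** *A cell of dimension $j\ge1$ and complexity at most $D$ is the disjoint union of a set of dimension less than $j$ and at most $D^a$ many $j$-charts, all of complexity at most $D^a$.*

**Lemma 3.6.** *Given a small family in $\mathbb R^j$, $j\le d$, there is a small family of disjoint open sets that are compatible with it, have dense union, and are $Q_j$-quasiconvex. The constant $Q_j$ depends only on $j$.*

The next proposition treats both theorems at once. For Theorem 1 take $f_i=0$, and for Theorem 2 take $A_i=\mathcal K$.

**Proposition 3.7.** *In either setting, $\mathcal K$ has a stratification that is a small family and is compatible with the $A_i$. Every $f_i$ satisfies Assumption 2 for it, with $L=D^a$ and $Q=d\max_jQ_j$. It also has the following property.*

**(T)** *Let $y_0\in\mathcal X\in\mathbb X$, let $u_0\in\mathcal T_{y_0}$ be a unit vector, and let $y_1,\dots,y_d$ lie in strata of dimension at least $\dim\mathcal X$. There are $u_i\in\mathcal T_{y_i}$ with*
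$$\|u_i-u_k\|\le L\,\frac{\|y_i-y_k\|}{\operatorname{dist}(y_0,\partial\mathcal X)}\qquad(0\le i,k\le d).$$

*Proof.* We build the strata of dimension $j=d,\dots,1$ in turn. Suppose that those of dimension greater than $j$ form a small family, and that their complement $\mathsf X_j$ in $\mathcal K$ is closed and has dimension at most $j$. At the start, $\mathsf X_d=\mathcal K$.

**Part I: the new strata.** By (F3), take a cell decomposition compatible with the $A_i$, with the strata already built, and with their frontiers. Then $\mathsf X_j$ is a union of cells. Apply Lemma 3.5 to those of dimension $j$. This partitions $\mathsf X_j$ into a small family $\mathbb Y$ of $j$-charts and a small family $\mathbb S$ of sets of dimension less than $j$.

For each $\mathcal Y=\sigma(U)\in\mathbb Y$, collect the following subsets of $\mathbb R^j$:

- the sets $\sigma^{-1}(\overline S)$ for $S\in\mathbb S$, and $\sigma^{-1}(\partial\mathcal Y')$ for $\mathcal Y'\in\mathbb Y$;
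- the thin set of Lemma 3.3, for every $d$-tuple of manifolds taken from $\mathbb Y$ and the strata already built;
- in the setting of Theorem 2, the thin set of Lemma 3.4 for every $f_i$.

All these sets have dimension less than $j$. Each is computed from boundedly many objects of complexity at most $D^a$, so they form a small family. Apply Lemma 3.6 to this family together with $U$, and keep the resulting open sets $V\subset U$. By compatibility, each $V$ is disjoint from all the collected sets. The new strata are the sets $\mathcal X=\sigma(V)$. They form a small family of $dQ_j$-quasiconvex $C^p$ manifolds.

**Part II: the induction continues.** A new stratum $\mathcal X\subset\mathcal Y$ is open in $\mathcal Y$. It misses the closures of the members of $\mathbb S$ and of the other charts. Hence it is open in $\mathsf X_j$. Consequently, the complement $\mathsf X_{j-1}$ of the new strata in $\mathsf X_j$ is closed, contains their frontiers, and has dimension less than $j$.

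At the end $\mathsf X_0$ is finite, with at most $(sD)^a$ points by (F3). These points are the remaining strata. Every stratum is compatible with the frontiers of those of higher dimension, so we have a stratification.

**Part III: the estimates.** Let $y=\sigma(z)\in\mathcal X=\sigma(V)$, and let $Z$ be one of the thin sets collected for $\mathcal Y$. Follow the segment from $z$ to a nearest point of $\mathbb R^j\setminus V$. Along it $\sigma$ is $d$-Lipschitz, so it has a limit at the endpoint, and this limit lies in $\partial\mathcal X$. Therefore
$$\operatorname{dist}(y,\partial\mathcal X)\le d\operatorname{dist}(z,\mathbb R^j\setminus V)\le d\operatorname{dist}(z,Z).\tag{7}$$

Properties (i) and (iv) are trivial when $f_i=0$, and otherwise follow from Lemma 3.4 and (7). A stratum of dimension $j$ has the same tangent spaces as the chart containing it, so Lemma 3.3 and (7) give (T).

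Finally, for $y,y'\in\mathcal X$, property (T) gives $\|P_{y'}^\perp P_y\|\le L\|y-y'\|/\operatorname{dist}(y,\partial\mathcal X)$. This is (iii), because $\|P_y-P_{y'}\|=\|P_{y'}^\perp P_y\|$ for orthogonal projections of equal rank. On zero-dimensional strata there is nothing to check. ∎

### 3.4. Mostowski's conditions

It remains to deduce (1) and (2) from (T). Let $y_0,\dots,y_m$ be a chain. Then $m\le d$, and its initial segments are chains. Fix one of the two inequalities, and let $\Pi_\ell$ be the operator on its left-hand side for the chain $y_0,\dots,y_\ell$. We prove by induction on $m$ that
$$\|\Pi_m\|\le C_m\frac{\|y_0-y_1\|}{\rho_m},\qquad C_m=2L\Big(1+(\kappa+1)\sum_{\ell=1}^{m-1}C_\ell\Big).$$

Let $u_m\in\mathcal T_{y_m}$ be a unit vector. Since $\operatorname{dist}(y_m,\mathsf X_{j_m-1})\ge\rho_m/2$, property (T) with base point $y_m$ provides $u_\ell\in\mathcal T_{y_\ell}$ such that
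$$\|u_{\ell+1}-u_\ell\|\le2L\|y_{\ell+1}-y_\ell\|/\rho_m\qquad(0\le\ell<m).$$
For both inequalities, $\Pi_1u_1=\pm P_{y_0}^\perp(u_1-u_0)$, which has norm at most $2L\|y_0-y_1\|/\rho_m$. This proves (1) for $m=1$. Inequality (2) for $m=1$ follows by equality of ranks.

Now let $m\ge2$. Since $\Pi_{\ell+1}=\Pi_\ell P_{y_{\ell+1}}$, the operator $\Pi_m$ vanishes on $\mathcal T_{y_m}^\perp$, and
$$\Pi_mu_m=\Pi_1u_1+\sum_{\ell=1}^{m-1}\Pi_\ell(u_{\ell+1}-u_\ell).$$
For $\ell\ge1$ we have $\|y_{\ell+1}-y_\ell\|\le(\kappa+1)\rho_\ell$. By induction, the $\ell$-th summand has norm at most $2L(\kappa+1)C_\ell\|y_0-y_1\|/\rho_m$. This gives the claim.

Since $C_m\le D^a$ for $m\le d$, Theorems 1 and 2 are proved. ∎

## 4. Extension: arbitrary distributions

We first prove a descent inequality over blocks of iterations whose length is polynomial in the number of strata. On each block we then replace $F$ by an average of $s$ sampled losses, as in Maurey's empirical method [22].

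The block length grows with $s$, while $s$ must be large enough for the sample to be accurate throughout the block. Theorem 2 makes these requirements compatible: the length is polynomial in $s$, and the sampling fails with exponentially small probability. No uniform law of large numbers, such as those studied in [25], is needed.

### 4.1. Descent over a block

As in [7, 16], we use nested neighborhoods of the strata and give priority to strata of low dimension. The version below tolerates errors in the subgradients.

**Proposition 4.1.** *Let $f$ be $1$-Lipschitz on $\mathcal K$, let $\mathcal V$ have nonempty values in the unit ball, and let Assumption 2 hold with $G=1$. Let $\eta\in(0,1]$, let $s\ge1$ and $M\ge13Q^2L|\mathbb X|/\eta^2$ be integers, and put $N=2sM^{2d+1}$. Suppose that $x_0,\dots,x_N\in\mathcal K$ and $w_i\in\mathcal V(x_i)$ satisfy $\|x_{i+1}-x_i\|\le1$ and*
$$\Big\|x_l-x_k+\sum_{i=k}^{l-1}w_i\Big\|\le2\eta(l-k)+2s\qquad(0\le k<l\le N).\tag{8}$$
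*Then*
$$f(x_N)-f(x_0)\le-\frac{\|x_N-x_0\|^2}{2N}+(d+15)\eta^2N.$$

*Proof.* For $0\le j\le d$ set $r_j=2sM^{2(d-j)}$ and $n_j=Mr_j$. Thus $n_0=N$, and $r_{j-1}=Mn_j$ for $j\geq1$. Define $\Gamma(k,k)=0$ and
$$\Gamma(k,l)=f(x_l)-f(x_k)+\frac{\|x_l-x_k\|^2}{2(l-k)}\qquad(k<l).$$
By the Cauchy–Schwarz inequality, $\Gamma(k,l)\le\Gamma(k,i)+\Gamma(i,l)$ for $k\le i\le l$.

**Part I: between two visits to one stratum.** Let $\dim\mathcal X=j$ and $0<T=l-k\le n_j$. Suppose that $y,y'\in\mathcal X$ satisfy $\|x_k-y\|\le r_j$ and $\|x_l-y'\|\le r_j$. If $j\ge1$, suppose also that $\operatorname{dist}(y,\partial\mathcal X)\ge r_{j-1}/2$. We claim that
$$\Gamma(k,l)\le13\eta^2T+11r_j.\tag{9}$$

Put $w=\nabla_{\mathcal X}f(y)$, $h=y'-y$ and $e=x_l-x_k$. Then $\|w\|\le1$, $\|e\|\le T$ and $\|e-h\|\le2r_j$. Join $y$ to $y'$ by a path in $\mathcal X$ of length at most $Q\|h\|$. This path and the points $x_k,\dots,x_l$ lie within $3Qn_j$ of $y$. At such points, the right-hand sides of (iii) and (iv) are at most $6QL/M\le\eta/(2Q)$.

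For $z$ on the path and $v\in\mathcal V(z)$, we have $\nabla_{\mathcal X}f(z)=P_zv$, so $\|\nabla_{\mathcal X}f(z)-w\|\le\eta/Q$. Integrating along the path gives
$$\|P_y^\perp h\|\le\eta\|h\|,\qquad|f(y')-f(y)-\langle w,h\rangle|\le\eta\|h\|.\tag{10}$$
By (8) and (iv), $\|P_ye+Tw\|\le3\eta T+r_j$. By (10), $\|P_y^\perp e\|\le\eta T+4r_j$. Hence $\|e+Tw\|\le4\eta T+5r_j$, and
$$\langle w,e\rangle\le-\frac{\|e\|^2}T+4\eta\|e\|+5r_j.$$
Using (10) again,
$$f(x_l)-f(x_k)\le\langle w,e\rangle+\eta\|e\|+6r_j\le-\frac{\|e\|^2}T+5\eta\|e\|+11r_j.$$
Young's inequality now gives (9).

**Part II: induction on the dimension.** Put $E_{d+1}=2$ and $E_j=\eta^2n_j$ for $j\le d$, so that $E_{j+1}\le r_j$. We prove the following for $j=d+1,\dots,0$.

**$(H_j)$** If $\operatorname{dist}(x_i,\mathsf X_{j-1})>r_{j-1}$ for all $k<i<l$, then $\Gamma(k,l)\le(14+d-j)\eta^2(l-k)+E_j$.

For $j=0$ the hypothesis is void, and $(k,l)=(0,N)$ gives the proposition. For $j=d+1$ the hypothesis forces $l-k\le1$, so $\Gamma(k,l)\le2$.

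Assume $(H_{j+1})$, and let $(k,l)$ satisfy the hypothesis of $(H_j)$. First suppose that $l-k\le n_j$, and consider only indices strictly between $k$ and $l$. Let $k_1$ be the first index, if any, with $\operatorname{dist}(x_{k_1},\mathsf X_j)\le r_j$, and let $y\in\mathsf X_j$ be a nearest point. If $j\ge1$, then $\operatorname{dist}(y,\mathsf X_{j-1})\ge r_{j-1}/2$. So $y$ lies in a stratum $\mathcal X$ of dimension $j$.

Let $l_1\geq k_1$ be the last index with $\operatorname{dist}(x_{l_1},\mathcal X)\le r_j$. This distance is attained in $\mathcal X$, since $\partial\mathcal X\subset\mathsf X_{j-1}$. Thus (9) holds for $(k_1,l_1)$. Repeat the procedure with the indices after $l_1$.

No stratum is selected twice, so we obtain at most $|\mathbb X|$ such intervals. They leave at most $|\mathbb X|+1$ gaps, and $(H_{j+1})$ applies to each gap. By subadditivity,
$$\Gamma(k,l)\le(13+d-j)\eta^2(l-k)+13|\mathbb X|r_j\le(13+d-j)\eta^2(l-k)+\eta^2n_j.$$
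A general interval splits into at most $(l-k)/n_j+1$ intervals of length at most $n_j$. Summing over them gives $(H_j)$. ∎

### 4.2. Proof of Theorem 3

Replace $f_\xi$ by $x\mapsto f_\xi(G\gamma x)/(G^2\gamma)$, and rescale $\mathcal K$ and the iterates accordingly. This does not change complexities, so we may assume $G=\gamma=1$.

**Choice of $N$.** Put $\eta=\varepsilon/\sqrt{8d+139}$ and $s=\lceil cD/\eta^3\rceil$. Choose the least $M$ allowed in Proposition 4.1 when $Q$, $L$ and $|\mathbb X|$ are replaced by the bounds of Theorem 2 for $s$ functions. Then $N=2sM^{2d+1}\le(sD/\eta)^a$, where $a$ does not depend on $c$. Since $\eta^2s\ge cD/\eta$ and $D/\eta\ge2$, a sufficiently large $c=c(d)$ ensures that
$$2dN^2\exp\Big(-\frac{\eta^2s}{8d}\Big)\le\eta^2.\tag{11}$$
With this $c$ we have $N\le(D/\varepsilon)^a$.

We use the Azuma–Hoeffding inequality coordinatewise. A sum of $T$ martingale differences in $\mathbb R^d$, each of norm at most $2$, has norm greater than $\eta T$ with probability at most $2d\exp(-\eta^2T/(8d))$.

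**The noise.** Consider one block, relabel its iterates $x_0,\dots,x_N$, and call its average $V$. Let $\mathcal E$ be the event that
$$\Big\|\sum_{i=k}^{l-1}(v_i-\bar v_i)\Big\|\le\eta(l-k)\qquad\text{whenever }0\le k<l\le N\text{ and }l-k\ge s.$$
By (11), $\mathbb P(\mathcal E^c)\le\eta^2$. Sums with fewer than $s$ terms always have norm at most $2s$.

**Sampling the losses.** Fix an outcome in $\mathcal E$ for which (4) holds, so that the iterates are now fixed points of $\mathcal K$. Put $e=x_N-x_0$. Write $\bar v_k=\mathbb E_\xi w_k(\xi)$ with $w_k(\xi)\in\partial f_\xi(x_k)$. Draw a fresh independent sample $\xi_1,\dots,\xi_s$ and set
$$\hat f=\frac1s\sum_{i=1}^sf_{\xi_i},\qquad\hat w_k=\frac1s\sum_{i=1}^sw_k(\xi_i).$$
By (11) and a union bound over $N+1$ events, with positive probability
$$\|\hat w_k-\bar v_k\|\le\eta\quad(0\le k<N),\qquad\big|(\hat f-F)(x_N)-(\hat f-F)(x_0)\big|\le\eta\|e\|.$$

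Fix such a sample and apply Theorem 2 to $f_{\xi_1},\dots,f_{\xi_s}$. Assumption 2 then holds for $\hat f$ with $\mathcal V=\frac1s\sum\partial f_{\xi_i}$, and the vectors $\hat w_k$ satisfy (8). Proposition 4.1 gives
$$F(x_N)-F(x_0)\le-\frac{\|e\|^2}{2N}+\eta\|e\|+(d+15)\eta^2N\le-\frac{\|e\|^2}{4N}+(d+16)\eta^2N.$$
The sample no longer appears in this inequality, which therefore holds almost everywhere on $\mathcal E$.

**Conclusion.** On $\mathcal E$ we also have $\|V+e/N\|\le\eta$. Hence
$$\|V\|^2\le\frac{8(F(x_0)-F(x_N))}N+(8d+130)\eta^2.$$
On $\mathcal E^c$ the same bound holds with $9$ as the last term, because $\|V\|\le1$ and $|F(x_0)-F(x_N)|\le N$. Taking expectations,
$$\mathbb E\|V\|^2\le\frac{8\,\mathbb E[F(x_0)-F(x_N)]}N+\varepsilon^2.$$
Averaging over the $B$ blocks and undoing the scaling proves the theorem. ∎

## 5. Remaining proofs

### 5.1. Proof of Lemma 3.1

After rescaling the variable, we may assume $\lambda=1$. Up to finitely many points, the set in question is a union of $D^{O(1)}$ open intervals on which $g$ is $C^1$, does not vanish, and satisfies $|g'/g|>1$.

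The graph of $g$ has empty interior. It therefore lies in the zero set of the product of its nonzero defining polynomials. Write this product as $\sum_{i\in I}c_i(t)y^i$, with all $c_i\ne0$. Its degree is at most $E=D^2$.

Remove the real $t$ that are within distance $4E$ of a complex root of some $c_i$. This removes at most $E(E+1)$ intervals, each of length at most $8E$. There remain $D^{O(1)}$ intervals, on which $|c_i'/c_i|\le1/4$ for all $i\in I$.

On one of these intervals put $h_i=\log|c_ig^i|$. For $i\ne k$, the derivative of $h_i-h_k$ is continuous and has absolute value at least $1/2$. So $|h_i-h_k|\le\log E$ holds on a set of length at most $4\log E$.

At each point of the interval, the at most $E+1$ nonzero numbers $c_ig^i$ sum to zero. The largest in absolute value is therefore at most $E$ times the second largest, so $|h_i-h_k|\le\log E$ for some pair $i\neq k$. Hence the interval has length at most $2E(E+1)\log E$. Summing all the lengths proves the lemma. ∎

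### 5.2. Proof of Lemma 3.5

A cell of dimension $j$ is the graph of a continuous map over an open subset of a coordinate $j$-plane. Discard the points near which this map is not $C^p$. They form a set of smaller dimension, and what remains is a $C^p$ manifold $\mathcal M$.

For $x\in\mathcal M$, take a $d\times j$ matrix whose columns span the tangent space. Let $I(x)$ be the first set of $j$ rows whose minor has maximal absolute value; it does not depend on the chosen matrix. By Cramer's rule, the tangent space is the graph over $\mathbb R^{I(x)}$ of a matrix with entries in $[-1,1]$.

For each $I$, put the coordinates in $I$ first and take a cell decomposition compatible with $\mathcal M_I=\{x\in\mathcal M:I(x)=I\}$. A cell of dimension $j$ contained in $\mathcal M_I$ is open in $\mathcal M$, by invariance of domain. On it, the projection to $\mathbb R^I$ is a local diffeomorphism and so has open image. The cell is thus a graph over this image. The graphing map is $C^p$ with partial derivatives in $[-1,1]$, so the cell is a $j$-chart. The bounds follow from (F1) and (F3). ∎

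### 5.3. Proof of Lemma 3.6

We follow [14]. A *decomposition* will mean a small family of disjoint open sets, with dense union, compatible with the given family. Call a semialgebraic $C^1$ hypersurface *$\theta$-flat* if its unit normals stay, up to sign, within $\theta$ of one fixed unit vector.

**Part I: few flat faces.** Fix $\theta>0$ depending only on $d$. We claim that every small family in $\mathbb R^k$ has a decomposition in which each frontier is covered by at most $2k$ hypersurfaces that are $\theta$-flat.

For $k=1$, take intervals. For $k>1$, start from (F3) and consider an open cell
$$\{(z,t):z\in W,\ \varphi_-(z)<t<\varphi_+(z)\}.$$
Fix a finite $\theta$-net of the unit sphere. Up to a set of smaller dimension, $W$ is covered by boundedly many sets on which the finite $\varphi_\pm$ are locally $C^1$, with normals within $\theta$ of prescribed points of the net. Apply the claim in $\mathbb R^{k-1}$ to these sets and $W$. For each resulting $W'\subset W$, the part of the cell above $W'$ has its frontier in the two graphs over $W'$ and in $\partial W'\times\mathbb R$. This proves the claim.

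**Part II: a transversal direction.** We argue by induction on $j$, the case $j=1$ being clear. Choose $\theta=\theta(j)$ so that, for any $2j$ unit vectors $\nu_i$, some unit vector $e$ satisfies $|\langle e,\nu_i\rangle|\ge2\theta$ for all $i$. This is possible because the measure of each excluded band of the sphere tends to zero with $\theta$.

Let $V$ be a set from Part I, and choose such an $e$ for the normal directions of its faces. Rotate so that $e$ is the last axis, and take a cell decomposition compatible with $V$. Over each open base cell $W$, merge adjacent cells of $V$. This writes $V\cap(W\times\mathbb R)$ as a disjoint union of bands $\{\psi_-<t<\psi_+\}$ whose finite bounding graphs lie in $\partial V$.

Off a set of smaller dimension, each such graph coincides locally with one of the flat hypersurfaces. Hence the finite $\psi_\pm$ are $C^1$ with $\|\nabla\psi_\pm\|\le1/\theta$ on a dense open set $W_0\subset W$, of complexity at most $D^a$. By induction, decompose $W_0$ into $Q_{j-1}$-quasiconvex open sets. The parts of the bands above these sets form a decomposition.

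To check quasiconvexity, take two points $x,x'$ of one such part. Join their projections by a path of length at most $Q_{j-1}\|x-x'\|$. Lift this path to the graph of $(1-\tau)\psi_-+\tau\psi_+$, with $\tau\in(0,1)$ chosen so that the graph contains $x$. If one bound is infinite, use a translate of the other; if both are, use a constant.

The lift has length at most $\ell=(1+1/\theta)Q_{j-1}\|x-x'\|$. A vertical segment of length at most $\ell+\|x-x'\|$ then reaches $x'$. So we may take $Q_j=2(1+1/\theta)Q_{j-1}+1$. ∎
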